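# Exact Classification Rates for Every Evaluation Metric in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study high-dimensional classification when performance is scored by an arbitrary function of the confusion matrix, and nothing is assumed about the data distribution. Given $n$ samples, the goal is to compete with the best $s$-sparse linear classifier on $p$ covariates. The general guarantee available for this problem has the slow order $\sqrt{s\log p/n}$. We determine the minimax regret for every Lipschitz metric, up to a remainder that does not depend on $p$. It equals the largest improvement in the metric that $s\log p/n$ nats of side information about the test label can produce. A single procedure, trained without knowing the metric, attains this value for all metrics at once. The formula shows that a fast rate can come from the metric alone. Accuracy and the F-measure have the slow rate, whereas the Matthews correlation has the rate $(s\log p/n)^{2/3}$, whose exact constant we find. This requires neither a generative model nor a low-noise condition, and no method that outputs a linear classifier can achieve it.

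## 1 Introduction

We consider the problem of predicting a label from many covariates. In applications, a classifier may be judged by its accuracy, its F-measure, its Matthews correlation, or some other function of its confusion matrix, and the choice is often made after training. One would like to know the best possible rate for each such metric, and how much is lost by not knowing the metric in advance.

Li, Prasad and Ravikumar [17] put forward indifference to the metric as a reason to fit a statistical model. For two Gaussian classes with a common covariance and a sparse Bayes rule, they showed that $\ell_1$-regularized logistic regression has excess 0-1 risk $O(s\log p/n)$. Cai and Zhang [4] proved that this order is optimal. These guarantees concern one metric, and they need the model to be correct.

Without a model, the standard tool is uniform convergence, which gives regret of order $\sqrt{s\log p/n}$ in high dimensions for any Lipschitz metric. This order cannot be improved for accuracy, and faster rates for other metrics have been obtained by restricting the distribution. It is therefore natural to expect that the slow rate is the price of making no assumptions, whatever the metric.

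In this paper, we find the minimax regret for every metric, and show that this expectation is wrong. Let $Q$ be a posterior distribution for a label $Y$. Let $H$ be a prediction that may look at $Y$, subject to a limit on the conditional mutual information $I(H;Y\mid Q)$. For a metric $\Psi$, set

$$\Omega_\Psi(\delta)=\sup_{I(H;Y\mid Q)\le\delta}\big\{\text{score of }H-\text{best score of a prediction based on }Q\big\},\tag{1}$$

where the law of $Q$ is also free. We prove that the minimax regret against $s$-sparse linear classifiers is

$$\Omega_\Psi\Big(\frac{s\log p}{n}\Big)+O\Big(\sqrt{\frac sn}\,\log n\Big).$$

Against $M$ arbitrary classifiers, with any fixed number of classes, it is $\Omega_\Psi(\log M/n)+O(\log n/\sqrt n)$. The lower bounds hold for learners that know $\Psi$, and the upper bounds are attained by one that is trained without it. Indifference to the metric thus costs nothing beyond the remainder.

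We then evaluate (1), and find that the rate is governed by the curvature of the level sets of $\Psi$. For balanced classes whose best sparse linear classifier has Matthews correlation at least $\rho$, the minimax regret in the high-dimensional regime of Theorem 5 is

$$(1+o(1))\Big(\frac{9}{8\rho}\Big)^{1/3}\Big(\frac{s\log p}{n}\Big)^{2/3}.$$

The exponent has a simple explanation. A competitor can gain about $\sqrt{m\delta}$ by splitting an ambiguous region of mass $m$ in a way that cannot be learned. Under a metric curved like the Matthews correlation, the learner gains about $m^2$ by giving that whole region one label. The difference is at most of order $\delta^{2/3}$.

## 2 Problem Setup

Let $Y$ take one of $K$ values, and let $\Delta$ be the simplex of distributions on them, with vertices $e_y$. We observe $n\ge4$ i.i.d. copies $(X_i,Y_i)$ of $(X,Y)\sim P$. A classifier is a measurable map $C$ from covariates to $\Delta$, so it may randomize, as is usual for general metrics [19]. Its *confusion matrix* $z(C)=\mathbb E[e_YC(X)^T]$ is the joint law of the label and the prediction. Distances between matrices are in the entrywise $\ell_1$ norm $\|\cdot\|$.

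A *metric* is a real function $\Psi$ of the confusion matrix, with larger values preferred. The minimax regret against a class $\mathcal H$ is

$$\mathcal R_n(\Psi,\mathcal H)=\inf_{\hat C}\sup_P\ \mathbb E\Big[\sup_{h\in\mathcal H}\Psi(z(h))-\Psi(z(\hat C))\Big].$$

The learned classifier $\hat C$ need not belong to $\mathcal H$.

Write $\pi$ and $a$ for the label and prediction marginals of $z$. Accuracy is $\operatorname{tr}z$. The Matthews correlation, in its $K$-class form [12], is

$$\mathrm{MCC}(z)=\frac{N(z)}{\sigma(\pi)\sigma(a)},\qquad N(z)=\operatorname{tr}z-\langle\pi,a\rangle,\qquad\sigma(a)=\sqrt{1-\|a\|_2^2},$$

with value zero if the denominator vanishes. The numerator is a sum of covariances of indicators, the $j$th of which is at most $a_j(1-a_j)$ in absolute value. Hence

$$|\mathrm{MCC}(z)|\le\sigma(a)/\sigma(\pi).\tag{2}$$

In particular, for $\rho>0$, the function $\max(\mathrm{MCC},\rho/2)$ is Lipschitz where $\sigma(\pi)$ is bounded below.

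When $K=2$, the labels are $0$ and $1$, and we identify a distribution with its mass at $1$. For fixed $\pi$, we write $z=(a,b)$, where $b$ is the probability of a true positive. The F-measure is $2b/(a+\pi)$.

### 2.1 Assumptions

We make no assumption on $P$. The number of classes is fixed, and implicit constants depend only on $K$ unless stated otherwise. Logarithms are natural.

We consider two reference classes. The class $\mathcal H_{s,p}$, for $K=2$ and $1\le s\le\min(n,p)$, consists of the rules $\mathbf 1(w^Tx+w_0>0)$ on $\mathbb R^p$ with $\|w\|_0\le s$. The class $\mathcal H_M$ consists of the coordinate maps when the covariate is a vector of $M$ labels. Every class of $M$ deterministic classifiers reduces to $\mathcal H_M$ by recording its predictions.

### 2.2 Metric-Specific Classifiers

Consistency for general metrics is studied in [8, 16, 19], and fast rates for plug-in rules under margin conditions in [7, 26]. Bousquet and Zhivotovskiy [3] obtain fast rates without such conditions by allowing abstention. Their use of classifiers outside $\mathcal H$ to profit from ambiguous regions is a precursor of the effect found here.

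For a single additive loss, sharp constants are known in prediction with expert advice [5, 23]. Those results do not cover metrics that are nonlinear in $z$. For a fixed law of $Q$ and an additive loss, (1) is a value of information in the sense of Stratonovich [22]. Conditional mutual information is used to bound Bayesian excess risk in [25].

### 2.3 Metric-Agnostic Classifiers

An omnipredictor [11] is a single forecast that competes with $\mathcal H$ under many losses. Regret $\tilde O(\sqrt{\log|\mathcal H|/n})$ is attainable [9, 20], and there are versions for constrained problems [14] and for mixable proper losses [18]. We follow [10] in making the forecast pass tests derived from the losses, and we pass them by defensive forecasting [6, 24]. To our knowledge, neither the exact minimax value for general metrics, nor its simultaneous attainment, nor the distribution-free fast rate for the Matthews correlation was known.

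## 3 Classifiers with a Hint

We first analyze (1), which involves no training data. An *experiment* is a law $\nu$ on $\Delta$: we draw $Q\sim\nu$ and then $Y\sim Q$. A *hint* is a prediction $H$ drawn from any kernel given $(Q,Y)$. Its *cost* is $I(H;Y\mid Q)$, which is at most $\log K$.

Let $Z_\delta(\nu)$ be the set of confusion matrices of hints of cost at most $\delta$. Thus $Z_0(\nu)$ consists of the matrices of rules that see only $Q$. The precise form of (1) is

$$\omega_\Psi(z,\delta)=\sup_{\nu:\,z\in Z_\delta(\nu)}\Big\{\Psi(z)-\sup_{Z_0(\nu)}\Psi\Big\},\qquad\Omega_\Psi(\delta)=\sup_z\omega_\Psi(z,\delta).$$

Given a hint, let $r=r(Q)$ be the conditional law of $H$ given $Q$. The *decoupled* law, with expectation $\mathbb E_0$, draws $H\sim r(Q)$ independently of $Y$ given $Q$. Its confusion matrix $\bar z$ lies in $Z_0(\nu)$. The cost $I$ is the relative entropy of the hint's law with respect to the decoupled law. So for bounded $\zeta$ and $\lambda>0$, the Donsker–Varadhan inequality gives

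$$\lambda\,\mathbb E\zeta\le I+\log\mathbb E_0e^{\lambda\zeta}.\tag{3}$$

**Lemma 1.** *Take a hint with cost $I$, and with probability $\alpha$ replace it by a fresh draw from $r(Q)$. The new hint has the same $r$, has cost at most $(1-\alpha)I$, and its matrix has moved by at most $\alpha\sqrt{2I}$. In particular, every point of $Z_{\delta+\eta}(\nu)$ is within $\sqrt{2\eta}$ of $Z_\delta(\nu)$.*

*Proof.* Relative entropy is convex, and $\|z-\bar z\|\le\sqrt{2I}$ by Pinsker's inequality. For the last claim, take $\alpha=\eta/(\delta+\eta)$. $\square$

Taking $\alpha=1$ gives the slow rate $\Omega_\Psi(\delta)\le\sqrt{2\delta}$ for every 1-Lipschitz metric. The next theorem shows how curvature decides whether this order is attained.

**Theorem 1.** *Let $K=2$, fix $\pi$, and let $z=(a_0,b_0)$ have four positive entries. Let $\Psi(a,b)$ be continuous, nondecreasing in $b$, and $C^2$ near $z$, with $\Psi_b:=\partial_b\Psi(z)>0$. Write its level curve through $z$ as $b=\gamma(a)$. Put $\tau=\gamma'(a_0)$ and $\kappa=-\gamma''(a_0)$, and suppose $0<\tau<1$. The following hold as $\delta\to0$, with $\Psi$ and $z$ fixed.*

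*(a) If $\Psi$ is quasi-concave and $b_0-\tau a_0>\max(0,\pi-\tau)$, then $\omega_\Psi(z,\delta)=\Theta(\sqrt\delta)$.*

*(b) If $\kappa>0$, and the sets $\{\Psi\le t\}$ for $t$ near $\Psi(z)$ are convex and contain both constant classifiers, then*

$$\omega_\Psi(z,\delta)=(1+o(1))\,\Psi_b\Big(\frac{9\tau^2(1-\tau)^2}{32\kappa}\Big)^{1/3}\delta^{2/3}.$$

*Proof.* By Lemma 1, $\omega_\Psi(z,\delta)\le O(\sqrt\delta)$. Hence only levels $t$ with $0\le\Psi(z)-t=O(\sqrt\delta)$ matter. Let $\gamma_t$ be the level curve at $t$, and put $\tau_t=\gamma_t'(a_0)$ and $v=\tau(1-\tau)$. Uniformly over these levels, $\tau_t\to\tau$ and

$$\Psi(z)-t=(1+o(1))\,\Psi_b\,(b_0-\gamma_t(a_0)).\tag{4}$$

*Upper bound in (b).* Let $z\in Z_\delta(\nu)$ and $t=\sup_{Z_0(\nu)}\Psi$. We may assume $t\le\Psi(z)$. Apply (3) to $\zeta=(H-r)(Y-Q)$, using $\log\mathbb E_0e^{\lambda\zeta}\le\frac12\lambda^2e^\lambda\mathbb E_0\zeta^2$. Since $a_0=\mathbb Er$ and $b_0=\mathbb E[Qr]+\mathbb E\zeta$, we get, for $0<\lambda\le1$,

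$$b_0-\tau_ta_0\le\frac\delta\lambda+\mathbb E\Big[(Q-\tau_t)r+\tfrac12\lambda e^\lambda Q(1-Q)\,r(1-r)\Big].\tag{5}$$

Let $d=\frac12\lambda e^\lambda(\tau_t(1-\tau_t)+\lambda)$, and let $\xi$ be uniform on $[-d,d]$. For every real $u$,

$$\max_{0\le r\le1}\{ur+dr(1-r)\}=\mathbb E(u-\xi)_+.$$

Indeed, both sides equal $(u+d)^2/(4d)$ if $|u|\le d$, and $u_+$ otherwise.

If $|Q-\tau_t|<\lambda$, the coefficient of $r(1-r)$ in (5) is at most $d$. Otherwise it is at most $|Q-\tau_t|$, and the bracket is at most $(Q-\tau_t)_+$. In both cases, the bracket is at most $\mathbb E_\xi(Q-\tau_t-\xi)_+$.

For fixed $\xi$, the quantity $\mathbb E_Q(Q-\tau_t-\xi)_+$ is the maximum of $b-(\tau_t+\xi)a$ over $Z_0(\nu)$. It is therefore at most the maximum over $\{\Psi\le t\}$. That set is convex, so a local maximum is global. As $\lambda\to0$, Taylor expansion of $\gamma_t$ shows that this maximum equals

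$$\gamma_t(a_0)-(\tau_t+\xi)a_0+(1+o(1))\frac{\xi^2}{2\kappa}.$$

Averaging over $\xi$ gives

$$b_0-\gamma_t(a_0)\le\frac\delta\lambda+(1+o(1))\frac{\lambda^2v^2}{24\kappa}.$$

With $\lambda^3=12\kappa\delta/v^2$, the right side is $(1+o(1))(9v^2\delta^2/(32\kappa))^{1/3}$. Now use (4).

*Lower bounds.* In case (b), let $\Gamma$ be the upper boundary of $\{\Psi\le t\}$. In case (a), let $\Gamma(a)$ be the minimum of $a$, $\pi$, and the tangent to $\gamma_t$ at $a_0$. In both cases $\Gamma$ is concave on $[0,1]$, has slopes in $[0,1]$, and satisfies $\Gamma(0)=0$ and $\Gamma(1)=\pi$. Moreover, $\Psi\le t$ on and below its graph. In (b) this follows from monotonicity. In (a) it follows from continuity, because the convex set $\{\Psi\ge t\}$ lies on or above the tangent.

Let $\nu$ be the law of $Q=\Gamma'(U)$, with $U$ uniform on $[0,1]$. By the Neyman–Pearson lemma, $Z_0(\nu)$ lies on or below $\Gamma$, so $\sup_{Z_0(\nu)}\Psi\le t$.

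Let $r(U)$ decrease linearly from $1$ to $0$ on $[a_0-\ell,a_0+\ell]$, and be constant on either side. For small $\lambda>0$, define a hint by

$$\Pr[H=1\mid U,Y]=r+\lambda r(1-r)(Y-Q).\tag{6}$$

Given $U$, its density with respect to independent $H$ and $Y$ is $1+\lambda(H-r)(Y-Q)$. Put $V=\mathbb E[r(1-r)Q(1-Q)]$. Since $Y$ is independent of $U$ given $Q$, the cost is at most

$$I(H;Y\mid U)=(1+O(\lambda))\lambda^2V/2.$$

The matrix of this hint has $a=a_0$ and

$$b=\frac1{2\ell}\int_{a_0-\ell}^{a_0+\ell}\Gamma(u)\,du+\lambda V.$$

Provided $\delta/V\to0$, a cost of $\delta$ allows $\lambda V=(1+o(1))\sqrt{2\delta V}$.

In case (a), fix a small $\ell$ so that $\Gamma$ is affine on the interval. Then $b-\gamma_t(a_0)$ has order $\sqrt\delta$. In case (b), take $\ell^3=3v\delta/(2\kappa^2)$. Then $V=(1+o(1))v\ell/3$, and

$$b-\gamma_t(a_0)=(1+o(1))\Big(\sqrt{\frac{2\delta v\ell}3}-\frac{\kappa\ell^2}6\Big)=(1+o(1))\Big(\frac{9v^2\delta^2}{32\kappa}\Big)^{1/3}.$$

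Whenever $b_0-\gamma_t(a_0)$ is below this value, decreasing $\lambda$ gives a hint whose matrix is exactly $z$. The lower bounds follow from (4). $\square$

Part (a) applies to accuracy and to the F-measure at every positive matrix that beats both constant classifiers. Part (b) applies to the Matthews correlation at positive levels, where

$$\gamma_t(a)=\pi a+t\sqrt{\pi(1-\pi)a(1-a)}.\tag{7}$$

For this metric we also need a bound that is uniform in $z$.

**Lemma 2.** *Fix $\rho_0>0$. The following hold as $\delta\to0$, uniformly over $z$ with $\rho:=\mathrm{MCC}(z)\ge\rho_0$ and $\sigma(\pi)\ge\rho_0$.*

*(a) For any $K$, $\omega_{\mathrm{MCC}}(z,\delta)\le O(\delta^{2/3})$, with a constant depending on $K$ and $\rho_0$.*

*(b) For $K=2$, $\omega_{\mathrm{MCC}}(z,\delta)\le(1+o(1))\big(9/(128\rho\pi^2(1-\pi)^2)\big)^{1/3}\delta^{2/3}$.*

*Proof.* (a) Let $z\in Z_\delta(\nu)$ and $t=\sup_{Z_0(\nu)}\mathrm{MCC}\ge0$. Put $m=\sum_{j\ne k}\mathbb E[r_jr_k]$. The variable $\zeta=\langle e_Y-Q,e_H-r\rangle$ satisfies

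$$|\zeta|\le2,\qquad\mathbb E_0\zeta=0,\qquad\mathbb E_0\zeta^2\le2m,\qquad\mathbb E\zeta=N(z)-N(\bar z).$$

By (3), $\mathbb E\zeta\le\delta/\lambda+2\lambda m$ for $\lambda\le1/2$. Hence $\mathbb E\zeta\le3\sqrt{m\delta}+4\delta$.

Choose $j\ne k$ with $\mathbb E[r_jr_k]\ge m/K^2$. The two rules $r\pm r_jr_k(e_j-e_k)$ have matrices in $Z_0(\nu)$ that average to $\bar z$. Their prediction marginals are $a\pm u$, with $\|u\|_2^2\ge2m^2/K^4$. Since $N$ is linear for fixed $\pi$,

$$N(\bar z)\le t\sigma(\pi)\frac{\sigma(a+u)+\sigma(a-u)}2\le t\sigma(\pi)\sqrt{\sigma(a)^2-\|u\|_2^2}\le t\sigma(\pi)\Big(\sigma(a)-\frac{m^2}{K^4}\Big).$$

Therefore

$$(\rho-t)\sigma(\pi)\sigma(a)\le3\sqrt{m\delta}+4\delta-t\sigma(\pi)m^2/K^4.$$

By (2), $\sigma(a)\ge\rho_0^2$. Since $m\le1$, it follows that $t\ge\rho_0/2$ for small $\delta$. Maximizing the right side over $m$ proves (a).

(b) By (2), $a$ stays away from $0$ and $1$, so Taylor expansions of (7) are uniform. Repeat the upper bound of Theorem 1(b) with $d=\lambda e^\lambda/8$, which is valid for every slope because $Q(1-Q)\le1/4$. Take the maximum over the whole region below the concave curve (7). This gives the same bound with $1/4$ in place of $v$. Finally, (7) gives $\Psi_b^3/\kappa=4/(\rho\pi^2(1-\pi)^2)$. $\square$

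## 4 Forecasting Classifier

In this section, we learn an experiment $\hat\nu$ with two properties. Every matrix in $Z_0(\hat\nu)$ can be nearly realized by a classifier, and every member of $\mathcal H$ is nearly a hint of cost $\log|\mathcal H|/n$.

Let $\mathcal H$ consist of $M$ deterministic classifiers, and put $\delta=\log M/n$. If $\delta\ge\log K$, we take $\hat\nu$ to be the point mass at the empirical label frequencies, and use classifiers that ignore $x$. Otherwise we proceed as follows.

For a $K\times K$ matrix $A$ and $q\in\Delta$, define

$$F_A(q)=\max_{r\in\Delta}\sum_yq_y\log\sum_jr_je^{A_{yj}}.$$

Fix a maximizer $r^*$, and put $f_A(q,y)=\log\sum_jr^*_je^{A_{yj}}$. Then $|f_A|\le\|A\|_\infty$, the largest absolute entry of $A$. Also fix $g_A(q)\in\arg\max_j\sum_yq_yA_{yj}$.

Let $\mathcal A$ be the set of matrices with entries in $\frac1n\mathbb Z\cap[-n,n]$. Let $\mathcal Q$ be the set of points of $\Delta$ whose coordinates are multiples of $1/(K(n+1))$. Let $\mathcal F$ consist of the functions $\pm f_A/\|A\|_\infty$ for nonzero $A\in\mathcal A$, and $\pm\mathbf 1(y=k,\ g_A(q)=j)$ for $A\in\mathcal A$ and all $j,k$. Both $\mathcal A$ and $\mathcal F$ have size $n^{O(1)}$.

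With $\lambda=\sqrt{\log n/n}$, our *tests* are

$$T_{h,A}(x,q,y)=\exp\big(A_{y,h(x)}-f_A(q,y)\big),\qquad h\in\mathcal H,\ A\in\mathcal A,$$

$$T_\phi(x,q,y)=\exp\Big(\lambda\phi(q,y)-\lambda\sum_kq_k\phi(q,k)-\frac{\lambda^2}2\Big),\qquad\phi\in\mathcal F.$$

Each $T_{h,A}$ starts with weight $W_T=1/M$, and each $T_\phi$ with weight $W_T=1$. At step $i$, we choose for every $x$ a law $\mu_i(x)$ on $\mathcal Q$ such that

$$\sum_TW_T\,\mathbb E_{q\sim\mu_i(x)}T(x,q,y)\le\Big(1+\frac1n\Big)\sum_TW_T\quad\text{for every }y.\tag{8}$$

This is a finite linear program that depends on $x$ only through $(h(x))_{h\in\mathcal H}$. We draw $q_i\sim\mu_i(X_i)$, and multiply each $W_T$ by $T(X_i,q_i,Y_i)$.

The learned experiment $\hat\nu$ is the empirical law of $q_1,\dots,q_n$. For $A\in\mathcal A$, let $C_A$ be the classifier that picks $i$ uniformly, draws $q\sim\mu_i(x)$, and predicts $g_A(q)$. Its nominal confusion matrix is

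$$u_A=\frac1n\sum_iq_ie_{g_A(q_i)}^T.$$

For $u\in Z_0(\hat\nu)$, we find a convex combination of the $u_A$ nearest to $u$, and let $\hat C_u$ be the same combination of the $C_A$.

The metric enters only now. Given $\Psi$, we output $\hat C_u$ for a maximizer $u$ of $\Psi$ over $Z_0(\hat\nu)$.

### 4.1 Analysis

We first show that (8) can be solved. We then recall the variational formula of rate-distortion theory [1], which connects the tests to hints.

**Lemma 3.** *The program (8) is feasible for all nonnegative weights.*

*Proof.* Every test satisfies $\sum_yq_yT(x,q,y)\le1$. For $T_\phi$ this is Hoeffding's lemma. For $T_{h,A}$ it is the first-order optimality of $r^*$ in the direction of $e_{h(x)}$.

Given $q'\in\Delta$, the integers $\lceil Knq'_y\rceil$ sum to at most $K(n+1)$. So some $q\in\mathcal Q$ satisfies $q'\le(1+1/n)q$ coordinatewise, and then $\sum_yq'_yT(x,q,y)\le1+1/n$ for every test. Von Neumann's minimax theorem gives (8). $\square$

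**Lemma 4.** *For a finitely supported experiment, the maximum of $\langle A,z\rangle-I$ over hints with matrix $z$ and cost $I$ equals $\mathbb EF_A(Q)$.*

*Proof.* Given $Q=q$, the cost is $\min_r\sum_yq_y\mathrm{KL}(P_{H\mid q,y}\,\|\,r)$. For fixed $r$ and $y$, the maximum of $\mathbb EA_{y,H}-\mathrm{KL}(P_{H\mid q,y}\|r)$ over $P_{H\mid q,y}$ is $\log\sum_jr_je^{A_{yj}}$. Averaging over $y$ and maximizing over $r$ gives $F_A(q)$. $\square$

**Theorem 2.** *There is $\epsilon=O(\sqrt{\log n/n})$, independent of $M$, such that for every $P$, with probability at least $1-1/n$:*

*(i) $\|z(\hat C_u)-u\|\le\epsilon$ for every $u\in Z_0(\hat\nu)$;*

*(ii) $z(h)$ is within $\epsilon$ of $Z_\delta(\hat\nu)$ for every $h\in\mathcal H$.*

*Proof.* If $\delta\ge\log K$, then $Z_\delta(\hat\nu)$ contains every confusion matrix with the empirical label marginal, and both claims follow from Hoeffding's inequality. So assume $\delta<\log K$.

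By (8), the expected total weight grows by a factor of at most $e$ over the $n$ steps. By Markov's inequality, the final total is at most $n^{c_1}$ with probability at least $1-1/(3n)$, where $c_1=O(1)$. On this event, each individual weight is at most $n^{c_1}$. For the tests $T_\phi$, this gives

$$\frac1n\sum_i\Big(\phi(q_i,Y_i)-\sum_kq_{i,k}\phi(q_i,k)\Big)\le\epsilon_1:=(c_1+\tfrac12)\lambda\qquad(\phi\in\mathcal F).\tag{9}$$

*(i)* The matrix $z(C_A)$ is the average over $i$ of the conditional expectation of $e_{Y_i}e_{g_A(q_i)}^T$ given the earlier steps. By Azuma's inequality and a union bound, with probability at least $1-1/(3n)$, every $z(C_A)$ is within $O(\lambda)$ of $\frac1n\sum_ie_{Y_i}e_{g_A(q_i)}^T$. By (9), that matrix is within $O(\lambda)$ of $u_A$.

Next, $u_A$ maximizes $\langle A,\cdot\rangle$ over $Z_0(\hat\nu)$. If $\|A'\|_\infty\le1$ and $A\in\mathcal A$ is its rounding, then every $u\in Z_0(\hat\nu)$ satisfies

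$$\langle A',u-u_A\rangle\le\langle A'-A,u-u_A\rangle\le2/n.$$

By separation, $u$ is within $2/n$ of the convex hull of the $u_A$. This proves (i).

*(ii)* Let $\hat z(h)$ be the empirical confusion matrix of $h$. The bound on the weight of $T_{h,A}$ gives

$$\langle A,\hat z(h)\rangle\le\frac1n\sum_if_A(q_i,Y_i)+\delta+\frac{c_1\log n}n.$$

Apply (9) to $f_A/\|A\|_\infty$. With $\delta_1=\delta+(c_1\log n+2)/n$, we obtain

$$\langle A,\hat z(h)\rangle-\mathbb E_{\hat\nu}F_A(Q)-\epsilon_1\|A\|_\infty\le\delta_1.$$

This holds for all real $A$ with $\|A\|_\infty\le n$, since rounding the entries toward zero changes each of the first two terms by at most $1/n$. By Lemma 4,

$$\max_{\|A\|_\infty\le n}\ \min_{\text{hints}}\ \big\{\langle A,\hat z(h)-z\rangle+I-\epsilon_1\|A\|_\infty\big\}\le\delta_1.$$

The expression is continuous, concave in $A$, and convex in the kernel of the hint. Both domains are compact and convex, so the minimax theorem lets us exchange the maximum and the minimum. We obtain a hint with

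$$I+n\big(\|\hat z(h)-z\|-\epsilon_1\big)_+\le\delta_1.$$

Thus $\hat z(h)$ is within $\epsilon_1+\delta_1/n$ of $Z_{\delta_1}(\hat\nu)$. By Lemma 1, it is within $O(\lambda)$ of $Z_\delta(\hat\nu)$.

It remains to pass from $\hat z(h)$ to $z(h)$ without a union bound over $\mathcal H$. Choose $\mathcal H'\subseteq\mathcal H$, depending on $P$ but not on the sample, whose true confusion matrices form a $1/n$-net of $\{z(h):h\in\mathcal H\}$. These matrices have $K^2$ entries, so we can take $|\mathcal H'|=n^{O(1)}$. By Hoeffding's inequality, with probability at least $1-1/(3n)$, we have $\|\hat z(h)-z(h)\|=O(\lambda)$ throughout $\mathcal H'$. This proves (ii) on $\mathcal H'$, and hence on $\mathcal H$. $\square$

For sparse linear classifiers, set aside $m$ samples, where $1\le m\le n/2$. For each support of size $s$, keep one classifier for each labeling that this support can produce on those samples. Run the procedure on the remaining data with this finite class.

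**Corollary 1.** *For $\mathcal H_{s,p}$, conclusions (i) and (ii) hold with probability at least $1-3/n$, with*

$$\delta=\frac{s\log p+(s+1)\log n}{n-m},\qquad\epsilon=O\Big(\sqrt{\frac{\log n}n}+\frac{s\log n}m\Big).$$

*Proof.* A fixed support has VC dimension $s+1$, so by Sauer's lemma we keep at most $p^sn^{s+1}$ classifiers. Fix $h$. By the realizable VC bound [2], with probability at least $1-\beta$, every classifier on its support that agrees with it on the $m$ samples disagrees with it on a set of mass $O((s\log n+\log(1/\beta))/m)$. Apply this to each member of a net $\mathcal H'$ as above, with $\beta=1/(n|\mathcal H'|)$. Then apply Theorem 2 conditionally on the $m$ samples. $\square$

Training takes time polynomial in $M$ and $n$ for fixed $K$. For $\mathcal H_{s,p}$ it is exponential in $s$, like exhaustive search. Our claims concern statistical performance.

## 5 Other Classifiers

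In this section, we show that no classifier improves on Theorem 2. Any hint of the permitted cost can be hidden in $\mathcal H$ so well that the learner is confined to $Z_0(\nu)$. The argument is a form of soft covering [13]. It uses the block structure of sparse superposition codes [15], and a truncated second moment as in [21].

Fix an experiment $\nu$ and a hint, with conditional law $r(Q)$. Draw $Q\sim\nu$ and an independent $s\times L$ array $G$ of standard Gaussians. We define covariates $X$ and classifiers $h_J$, indexed by $J\in[L]^s$.

**Finite classes.** Take $s=1$ and $L=M$. Obtain $X_l\sim r(Q)$ from $G_{1l}$ by a quantile transform, and let $h_J(X)=X_J$.

**Sparse linear classifiers.** Take $L=\lfloor p/s\rfloor$, and let $\Phi$ be the normal distribution function. Put $X_{kl}=G_{kl}+\Phi^{-1}(r)/\sqrt s$ if $0<r<1$, and $X_{kl}=r$ if $r\in\{0,1\}$. Set any remaining covariates to zero. Let $h_J(X)=\mathbf 1(\sum_kX_{k,J_k}>0)$.

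In both cases, $h_J(X)\sim r(Q)$ given $Q$. Under $P_J$, we draw $Y$ from its conditional law under the hint, given $Q$ and $H=h_J(X)$. Then $h_J$ has exactly the confusion matrix of the hint. Under $P_0$, we draw $Y\sim Q$ independently of $G$. Write $z_J(C)$ and $z_0(C)$ for confusion matrices under these laws. Note that $z_0(C)\in Z_0(\nu)$ for every $C$.

**Lemma 5.** *Suppose the hint has cost $I$, and has density at most $e^B$ with respect to its decoupled law. Suppose that for some $0<\theta\le1/(B+2)$,*

$$(n+2)\,I\,\big(1+\theta(B+2)\big)\le s\Big(\log L-\frac{6\log n}\theta\Big).\tag{10}$$

*If $J$ is uniform and $\hat C$ is trained by any method on $n$ samples from $P_J$, then*

$$\mathbb E\|z_J(\hat C)-z_0(\hat C)\|\le3K/\sqrt n.$$

*Proof.* Let $\Lambda_J=dP_J/dP_0$, as a function of $(Q,G,Y)$. For $S\subseteq[s]$, write $G_S=(G_{k,J_k})_{k\in S}$, and define

$$\Lambda_{J,S}=\mathbb E_{P_0}[\Lambda_J\mid Q,Y,G_S]\le e^B,\qquad I_S=\mathbb E_{P_J}\log\Lambda_{J,S}=I(G_S;Y\mid Q).$$

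By symmetry, $I_S$ depends only on $|S|$. Since the Gaussians are independent, adding an index $k$ increases it by $I(G_{k,J_k};Q,Y,G_S)$, which is nondecreasing in $S$. As $I_\emptyset=0$ and $I_{[s]}=I$, we get $I_S\le|S|I/s$.

For $u\le B$, we have $u^2\le(B+2)(e^{-u}-1+u)$. Taking $u=\log\Lambda_{J,S}$ gives $\mathbb E_{P_J}\log^2\Lambda_{J,S}\le(B+2)I_S$. Since $e^u\le1+u+u^2$ for $u\le1$,

$$\mathbb E_{P_J}\Lambda_{J,S}^\theta\le\exp\big(\theta I_S(1+\theta(B+2))\big).\tag{11}$$

Now take $n+2$ samples, and let a bar denote the product over them. Put $R=L/n^3$, and let $E_J$ be the event that $\bar\Lambda_{J,S}\le R^{|S|}$ for all nonempty $S$. Markov's inequality, (10), (11) and $s\le n$ give

$$P_J(E_J^c)\le\sum_{S\ne\emptyset}n^{-3|S|}\le2/n^2.$$

Let $\Xi=L^{-s}\sum_J\bar\Lambda_J\mathbf 1_{E_J}$, so that $\mathbb E_{P_0}\Xi\ge1-2/n^2$. Suppose $J$ and $J'$ agree exactly on $S$. Integrating out the Gaussians used by $J'$ but not by $J$ gives

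$$\mathbb E_{P_0}[\bar\Lambda_J\mathbf 1_{E_J}\bar\Lambda_{J'}]=\mathbb E_{P_0}[\bar\Lambda_J\mathbf 1_{E_J}\bar\Lambda_{J,S}]\le R^{|S|}.$$

The fraction of such pairs is at most $L^{-|S|}$. Hence $\mathbb E_{P_0}\Xi^2\le(1+n^{-3})^s\le1+2/n^2$, and so $\mathbb E_{P_0}(\Xi-1)^2\le6/n^2$. The mixture of the laws $P_J^{n+2}$ is therefore within $L^1$ distance $\sqrt6/n+2/n^2\le4/n$ of $P_0^{n+2}$.

Train $\hat C$ on the first $n$ samples. For $i=n+1,n+2$, put $D_i=(e_{Y_i}-Q_i)\hat C(X_i)^T$, where $Q_i$ and $\hat C(X_i)$ are viewed as vectors in $\Delta$. Given $J$ and $\hat C$, these two matrices are independent with mean $z_J(\hat C)-z_0(\hat C)$. Under $P_0$, they are independent with mean zero given $\hat C$. Since $|\langle D_{n+1},D_{n+2}\rangle|\le2$,

$$\mathbb E\|z_J(\hat C)-z_0(\hat C)\|_F^2=\mathbb E\langle D_{n+1},D_{n+2}\rangle\le8/n.$$

The claim follows from $\|\cdot\|\le K\|\cdot\|_F$. $\square$

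**Theorem 3.** *Let $z\in Z_\delta(\nu)$, where $\delta=s\log L/n$. There are distributions $P_J$ and classifiers $h_J\in\mathcal H$ such that $\|z_J(h_J)-z\|=O(\sqrt{s/n}\log n)$, while for uniform $J$ every learner satisfies*

$$\mathbb E\operatorname{dist}\big(z_J(\hat C),Z_0(\nu)\big)\le3K/\sqrt n.$$

*Proof.* Start with a hint for $z$, and with probability $1/n$ replace it by a uniform label. This does not increase its cost, and it makes every $r_j\ge1/(nK)$. We may thus take $B=\log(nK)$. Next apply Lemma 1 with

$$\theta=(\log L)^{-1/2},\qquad\alpha=\min\Big\{1,\ \frac2n+\theta(B+2)+6\theta\log n\Big\},$$

taking $\alpha=1$ if $L=1$. The matrix moves in total by at most

$$\frac2n+\alpha\sqrt{2\min(\delta,\log K)}=O\Big(\sqrt{\frac sn}\log n\Big).$$

If $\alpha=1$, then $P_J=P_0$ and the distance is zero. Otherwise $\theta(B+2)<1$, and

$$\Big(1+\frac2n\Big)\big(1+\theta(B+2)\big)(1-\alpha)\le1-6\theta\log n.$$

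Multiplying by $s\log L$ gives (10), so Lemma 5 applies. $\square$

## 6 Minimax Rates

Theorems 2 and 3 do not mention a metric, and they match at each confusion matrix of the competitor. Combining them gives our main result.

**Theorem 4.** *For every 1-Lipschitz metric $\Psi$,*

$$\mathcal R_n(\Psi,\mathcal H_M)=\Omega_\Psi\Big(\frac{\log M}n\Big)+O\Big(\frac{\log n}{\sqrt n}\Big),$$

$$\mathcal R_n(\Psi,\mathcal H_{s,p})=\Omega_\Psi\Big(\frac{s\log p}n\Big)+O\Big(\sqrt{\frac sn}\log n\Big).$$

*The constants depend only on $K$. With probability $1-O(1/n)$, one run of the forecasting procedure attains the upper bound for all such $\Psi$ simultaneously.*

*Proof.* On the event of Theorem 2, each $h$ has some $z'\in Z_\delta(\hat\nu)$ within $\epsilon$ of $z(h)$. So for every $\Psi$,

$$\Psi(z(h))-\Psi(z(\hat C))\le\Psi(z')-\max_{Z_0(\hat\nu)}\Psi+2\epsilon\le\omega_\Psi(z',\delta)+2\epsilon.\tag{12}$$

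Off this event the regret is at most $2$. This gives the upper bound for $\mathcal H_M$.

For $\mathcal H_{s,p}$, the claim is trivial if $s>n/16$. Otherwise use Corollary 1 with $m=\lceil\sqrt{sn}\rceil$. Apply Lemma 1 first with $\alpha=m/n$, and then with $\eta=(s+1)\log n/n$. This reduces the cost to $s\log p/n$ and moves $z'$ by $O(\sqrt{s\log n/n})$. Now use (12).

For the lower bounds, apply Theorem 3 to a pair $(z,\nu)$ that nearly attains $\Omega_\Psi(s\log L/n)$. The regret averaged over $J$ is at least

$$\Psi(z)-\sup_{Z_0(\nu)}\Psi-O\big(\sqrt{s/n}\log n\big).$$

In the sparse case $\log L\ge\log p-\log(2n)$. By Lemma 1, replacing $L$ by $p$ changes $\Omega_\Psi$ by at most $\sqrt{2s\log(2n)/n}$. $\square$

We now derive the fast rate. Fix $\rho\in(0,1)$. Let $\mathcal P_\rho$ consist of all distributions with $\Pr[Y=1]=1/2$ and $\sup_{h\in\mathcal H_{s,p}}\mathrm{MCC}(z(h))\ge\rho$. Constants may now depend on $\rho$.

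**Theorem 5.** *Measure regret by the Matthews correlation against $\mathcal H_{s,p}$. Uniformly over $\mathcal P_\rho$, the forecasting classifier has expected regret at most*

$$O\Big(\Big(\frac{s\log(np)}n\Big)^{2/3}+\sqrt{\frac{\log n}n}\Big).\tag{13}$$

*Suppose further that $n\to\infty$, $\log n=o(\log p)$, $\delta:=s\log p/n\to0$, and $\sqrt{\log n/n}=o(\delta^{2/3})$. Then:*

*(a) The minimax regret over $\mathcal P_\rho$ is $(1+o(1))\,(9/(8\rho))^{1/3}\delta^{2/3}$.*

*(b) Every method that outputs a single linear classifier, sparse or not, has worst-case regret over $\mathcal P_\rho$ at least a constant multiple of $\sqrt\delta$.*

*Proof.* For (13), we may assume that the bound is small. Use Corollary 1 with $m=\lfloor n/2\rfloor$, and take $h$ nearly optimal. By Lemma 2(a), the matrix chosen in $Z_0(\hat\nu)$ has correlation at least $3\rho/4$. By (2), the metric is Lipschitz near that matrix and near $z(h)$. So (12) holds with $O(\epsilon)$ in place of $2\epsilon$, and Lemma 2(a) gives (13).

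(a) For the upper bound, take $m=\lceil n\delta^{1/3}\rceil$. Corollary 1 then has cost $(1+o(1))\delta$ and error $\epsilon=o(\delta^{2/3})$. Apply (12) as above, with Lemma 2(b).

For the lower bound, take $z$ with $\pi=a=1/2$ and correlation $\rho$. Here $\tau=1/2$, $\kappa=\rho$ and $\Psi_b=4$. Fix $\eta\in(0,1)$. The construction (6) gives a hint with matrix $z$, cost at most $(1-\eta)\delta$ and density at most $2$, in an experiment satisfying

$$\sup_{Z_0(\nu)}\mathrm{MCC}\le\rho-(1+o(1))\Big(\frac9{8\rho}\Big)^{1/3}\big((1-\eta)\delta\big)^{2/3}.$$

Since $\log L=(1+o(1))\log p$, condition (10) eventually holds with $B=1$ and $\theta=\eta/3$. The laws $P_J$ belong to $\mathcal P_\rho$. Apply Lemma 5 with the Lipschitz function $\max(\mathrm{MCC},\rho/2)$, and then let $\eta\to0$.

(b) Fix a small $\beta>0$. Let $Q$ equal $0$, $3/4$, $1$ with probabilities $1/2-\beta$, $4\beta$, $1/2-3\beta$, and let $r$ equal $0$, $1/2$, $1$ respectively. The decoupled matrix has correlation $t=1-O(\beta)>\rho$. Use the kernel (6), with $\lambda=\Theta(\sqrt\delta)$ chosen to give cost $\delta/2$. Then $h_J$ has correlation $t+\Theta(\sqrt\delta)$, and (10) eventually holds with $B=1$ and $\theta=1/6$.

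The covariate vector is zero when $Q=0$, centered Gaussian when $Q=3/4$, and constant when $Q=1$. Under $P_0$, a classifier that mislabels either of the two atoms has correlation at most $O(\sqrt\beta)$, which is less than $t$.

A linear classifier that labels the origin correctly predicts $1$ on a fraction $f\le1/2$ of the Gaussian group. If it labels both atoms correctly, its correlation under $P_0$ increases with $f$. Indeed, the covariance has derivative $\beta$ in $f$, while the denominator has derivative $O(\beta^2)$. So every linear classifier has correlation at most $t$ under $P_0$. By Lemma 5, the learned one has expected correlation at most $t+O(n^{-1/2})$ under $P_J$, on average over $J$. $\square$

Part (b) covers logistic regression, linear discriminant analysis, and direct maximization of the empirical metric over $\mathcal H_{s,p}$. Under the Gaussian model of [17], a linear discriminant attains a fast rate for accuracy. Without that model, the best possible regret for each metric is given by (1). For the Matthews correlation it is still fast, but attaining it requires leaving the class of linear discriminants.

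## References

[1] R. Blahut. Computation of channel capacity and rate-distortion functions. *IEEE Trans. Inform. Theory*, 1972.

[2] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.

[3] O. Bousquet, N. Zhivotovskiy. Fast classification rates without standard margin assumptions. arXiv:1910.12756.

[4] T. Cai, L. Zhang. High-dimensional linear discriminant analysis: optimality, adaptive algorithm, and missing data. arXiv:1804.03018.

[5] N. Cesa-Bianchi, Y. Freund, D. Haussler, D. Helmbold, R. Schapire, M. Warmuth. How to use expert advice. *J. ACM*, 1997.

[6] A. Chernov, Y. Kalnishkan, F. Zhdanov, V. Vovk. Supermartingales in prediction with expert advice. *Theoret. Comput. Sci.*, 2010.

[7] A. Della Vecchia. Post-processing guarantees for classification under linear-fractional performance metrics. arXiv:2612.30340.

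[8] K. Dembczyński, W. Kotłowski, O. Koyejo, N. Natarajan. Consistency analysis for binary classification revisited. *ICML*, 2017.

[9] I. Gibbs, R. J. Tibshirani. Sample-efficient omniprediction for proper losses. arXiv:2510.12769.

[10] P. Gopalan, L. Hu, M. Kim, O. Reingold, U. Wieder. Loss minimization through the lens of outcome indistinguishability. *ITCS*, 2023.

[11] P. Gopalan, A. Kalai, O. Reingold, V. Sharan, U. Wieder. Omnipredictors. *ITCS*, 2022.

[12] J. Gorodkin. Comparing two K-category assignments by a K-category correlation coefficient. *Comput. Biol. Chem.*, 2004.

[13] T. S. Han, S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inform. Theory*, 1993.

[14] L. Hu, I. Livni Navon, O. Reingold, C. Yang. Omnipredictors for constrained optimization. *ICML*, 2023.

[15] A. Joseph, A. Barron. Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity. *IEEE Trans. Inform. Theory*, 2012.

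[16] O. Koyejo, N. Natarajan, P. Ravikumar, I. Dhillon. Consistent binary classification with generalized performance metrics. *NIPS*, 2014.

[17] T. Li, A. Prasad, P. Ravikumar. Fast classification rates for high-dimensional Gaussian generative models. *NIPS*, 2015.

[18] J. Liu, H. Luo, L. Ratliff. Omniprediction for all mixable proper losses and beyond. arXiv:2610.41023.

[19] H. Narasimhan, H. Ramaswamy, A. Saha, S. Agarwal. Consistent multiclass algorithms for complex performance measures. *ICML*, 2015.

[20] P. Okoroafor, R. Kleinberg, M. Kim. Near-optimal algorithms for omniprediction. arXiv:2501.17205.

[21] G. Reeves, J. Xu, I. Zadik. The all-or-nothing phenomenon in sparse linear regression. *COLT*, 2019.

[22] R. Stratonovich. On value of information. *Izv. USSR Acad. Sci., Technical Cybernetics*, 1965.

[23] V. Vovk. A game of prediction with expert advice. *J. Comput. System Sci.*, 1998.

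[24] V. Vovk, A. Takemura, G. Shafer. Defensive forecasting. *AISTATS*, 2005.

[25] A. Xu, M. Raginsky. Minimum excess risk in Bayesian learning. *IEEE Trans. Inform. Theory*, 2022.

[26] B. Yan, O. Koyejo, K. Zhong, P. Ravikumar. Binary classification with Karmic, threshold-quasi-concave metrics. *ICML*, 2018.
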